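# Risk-Sensitive Coverage Revisited: A One-Integral Proof of the Greedy Team-Size Guarantee

Claude

*Autonomous unpublished manuscript*

***Abstract*— Consider a team of robots which may fail on any edge of a graph, and which must visit each node with a prescribed probability less than one. Jorgensen, Chen, Milam and Pavone showed that on feasible instances a greedy algorithm uses at most $\frac{\lambda}{p_s}(1+\log(\lambda\Delta_K/p_s))$ times the optimal number of robots. Here $p_s>0$ is the survival threshold, $1/\lambda$ is the guarantee of an orienteering oracle, and $\Delta_K$ is the ratio of the first gain to the last. Their proof modifies Wolsey's linear programming analysis. We give a self-contained proof whose core is one inequality and one integral. It gives the same constants for every partial team, and also proves their bound for general additive costs. Their theorem further asserts that the first $L$ of the $K$ selected paths achieve a fraction $L/K$ of the required coverage. We show that this is false as printed, and prove both guarantees, with unchanged constants, for the $L$ paths of largest gain.**

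## I. Introduction

Consider an operator who sends robots through a storm to search a list of sites. Some robots will be lost, so a site may have to lie on several routes before it is searched with enough confidence. The Risk-Sensitive Coverage (RSC) problem of Jorgensen, Chen, Milam and Pavone [1] asks how few robots suffice when each must also have a good chance of finishing its route.

The main theorem of [1] (Theorem 2 there) bounds the size of every partial team built by an approximately greedy algorithm. Its proof truncates the coverage function, checks that the algorithm remains greedy for the truncation, and applies an approximate version of a theorem of Wolsey [2]. That version is obtained by carrying an error factor through Wolsey's proof.

We replace all of these steps with one observation. The gain of a greedy step is bounded below both by a multiple of the *last* gain and by a multiple of the coverage *still to come*. Integrating the reciprocal of the larger bound counts the steps.

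*Related work:* We know of three lines of analysis for greedy submodular cover. The first uses duality or charging. Wolsey [2] forms a linear program, builds dual solutions from the greedy prices, and checks them with an auxiliary inequality for monotone sequences. Wan et al. [3] and Soma and Yoshida [4] treat more general problems by charging the greedy cost to the elements of an optimal solution. Such arguments rely on monotone prices, which inexact choices destroy. Crawford et al. [5], who study additive oracle errors, introduce a second sequence of elements for this reason.

The second line unrolls a recurrence for the remaining coverage. The closest result to ours is another theorem of [3], which gives the ratio $1+\log(f(\mathcal X)/\mathrm{OPT})$ for the exact greedy algorithm with additive costs, provided each gain is at least its cost. That argument can be adapted to the present setting. It locates the step where the remaining coverage crosses a threshold, splits that step in two, and estimates the two phases separately.

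The third line sums each gain divided by the remaining coverage, as in the classical harmonic bound for set cover (see [6]) and its real-valued forms [7], [8], [9]. These proofs are very short, but they put the total coverage inside the logarithm, where [1] has the first gain. For $L$ exact greedy steps of equal gain they give the ratio $1+\log L$, whereas the ratio in [1] is $1$.

Our proof follows the third line and caps the integrand. Capped integrals are not new: they occur in the analysis of Zelikovsky's relative greedy method [10], for example in [11]. What we add is that the last selected element supplies the cap and the first supplies the upper limit, which yields exactly the bound of [1]. The algorithm and its linearization are due to [1] and [12].

*Statement of contributions.* The contribution of this paper is twofold. First, we prove the team-size bound of [1, Theorem 2] and the cost bound of [1, Theorem 1] by a single short argument. It needs no linear program, charging scheme, truncation, recurrence or case distinction, and it invokes no outside result. Second, we correct the coverage bound of [1, Theorem 2]. We give a six-node counterexample to the printed form, recover the fraction $L/K$ by choosing the $L$ paths of largest gain, and find the best possible fraction for the first $L$ paths of an $\alpha$–approximate greedy algorithm.

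*Organization.* Section II contains the new proof. Section III states the RSC problem and gives an example. Section IV verifies that the proof applies to the RSC and derives the guarantees. Section V concludes.

## II. Background

### A. Submodularity

Let $\mathcal X$ be a finite set and $f:2^{\mathcal X}\to\mathbb R$. Write $\Delta f(x\mid X)=f(X\cup\{x\})-f(X)$. We assume that $f$ is *normalized, monotone and submodular*, that is, $f(\emptyset)=0$ and

$$0\le \Delta f(x\mid X')\le \Delta f(x\mid X)\qquad\text{for all } X\subseteq X'\subseteq\mathcal X,\ x\in\mathcal X. \tag{1}$$

Adding the elements of a set $Y$ to $X$ one at a time gives the standard inequality

$$f(Y)-f(X)\le f(X\cup Y)-f(X)\le\sum_{y\in Y}\Delta f(y\mid X). \tag{2}$$

### B. The Approximate Cost-Benefit Greedy Algorithm

Each element has a cost $c(x)>0$, and $C(X)=\sum_{x\in X}c(x)$. For a sequence $\hat x_1,\hat x_2,\dots$, let $\hat X_\ell=\{\hat x_1,\dots,\hat x_\ell\}$, and define the *gain* and the *rate* of step $\ell$ by

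$$d_\ell=f(\hat X_\ell)-f(\hat X_{\ell-1}),\qquad u_\ell=d_\ell/c(\hat x_\ell).$$

For $0<\alpha\le1$, an *$\alpha$–approximate greedy algorithm* always achieves at least $\alpha$ times the best available rate:

$$\alpha\,\Delta f(x\mid\hat X_{\ell-1})\le u_\ell\,c(x)\qquad\text{for all }x\in\mathcal X. \tag{3}$$

It stops at the first $K$ with $f(\hat X_K)=f(\mathcal X)$. All $K$ gains are positive, by (3) and by (2) with $Y=\mathcal X$.

**Theorem 1 (Cost of a greedy prefix):** Let $f$ be normalized, monotone and submodular, and let $\hat X_K$ be the output of an $\alpha$–approximate greedy algorithm. If $1\le L\le K$ and $f(Y)\ge f(\hat X_L)$, then

$$C(\hat X_L)\le\frac1\alpha\left(1+\log\frac{u_1}{\alpha u_L}\right)C(Y).$$

*Proof:* Since $f(Y)>0$, we have $C(Y)>0$. Measure the coverage still to come by

$$t_\ell=\alpha\,\frac{f(\hat X_L)-f(\hat X_\ell)}{C(Y)},$$

so that $t_0>t_1>\dots>t_L=0$. For $1\le\ell\le L$,

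$$u_\ell\ge\max\{\alpha u_L,\ t_{\ell-1}\}. \tag{4}$$

For the first bound, take $x=\hat x_L$ in (3), noting that $\Delta f(\hat x_L\mid\hat X_{\ell-1})\ge d_L$ by (1). For the second, sum (3) over $x\in Y$ and use (2) and $f(Y)\ge f(\hat X_L)$.

Thus $u_\ell\ge\max\{\alpha u_L,t\}$ for all $t\in[t_\ell,t_{\ell-1}]$, and both $t_0$ and $\alpha u_L$ are at most $u_1$. Therefore

$$\frac{\alpha\,C(\hat X_L)}{C(Y)}=\sum_{\ell=1}^L\frac{t_{\ell-1}-t_\ell}{u_\ell}\le\int_0^{u_1}\frac{dt}{\max\{\alpha u_L,\,t\}}=1+\log\frac{u_1}{\alpha u_L}.\qquad\blacksquare$$

Taking $L=K$ and an optimal cover $Y$ gives Theorem 1 of [1]. Taking also $\alpha=1$ gives Wolsey's bound [2, Theorem 1(ii)].

## III. Problem Statement

### A. The RSC problem

We are given a simple graph on $V$ nodes, directed or undirected, with a start node $v_s$ and a terminal node $v_t$. A robot survives edge $e$ with probability $\omega(e)\in(0,1]$, independently across edges and robots. A path has no repeated nodes. It is *feasible* if it runs from $v_s$ to $v_t$ and the product of its edge weights is at least the survival threshold $p_s\in(0,1]$.

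Write $j\in\rho$ if the path $\rho$ enters node $j$. The probability $z_j(\rho)$ that a robot on $\rho$ visits $j$ is the product of the weights up to $j$ if $j\in\rho$, and zero otherwise. For feasible $\rho$ we therefore have

$$p_s\le z_j(\rho)\le1\qquad\text{for all } j\in\rho. \tag{5}$$

A *team* $X$ is a finite collection of feasible paths, with repetition allowed. It misses node $j$ with probability

$$q_j(X)=\prod_{\rho\in X}(1-z_j(\rho)).$$

**Risk-Sensitive Coverage problem [1]:** Given thresholds $p_v(j)\in[0,1)$, find a smallest team $X$ such that $1-q_j(X)\ge p_v(j)$ for every node $j$.

We assume throughout that such a team exists and that some threshold is positive.

### B. Example

Take the six-node graph formed by the edges of

$$\rho_1=(v_s,1,3,v_t),\qquad\rho_2=(v_s,4,v_t),\qquad\rho_3=(v_s,2,3,v_t).$$

The edge $(v_s,1)$ has weight $1/2$, all other edges have weight $1$, and $p_s=1/2$. The feasible paths are exactly these three. The thresholds are $p_v(1)=0.1$, $p_v(2)=0.05$ and $p_v(3)=p_v(4)=0.9$, with zero at $v_s$ and $v_t$. We run the algorithm on this instance in Section IV-C.

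## IV. Algorithm

We recall the coverage function and the algorithm of [1], and derive the properties we need from one formula for the gain of a path.

### A. The RSC as submodular set cover

The coverage of a team is

$$g(X)=\sum_{j=1}^V\min\{1-q_j(X),\ p_v(j)\}.$$

Let $\mathcal X$ contain $N\ge1$ copies of each feasible path, where $(1-p_s)^N\le1-\max_jp_v(j)$. By (5), $N$ copies of a path meet the threshold of every node it enters, so further copies never change $g$. We may thus regard teams as subsets of $\mathcal X$, with unit costs. A team meets all thresholds exactly when $g(X)=\sum_jp_v(j)=g(\mathcal X)$.

Let $b_j(X)=\max\{0,\ p_v(j)-1+q_j(X)\}$ be the shortfall at node $j$. A new robot on $\rho$ raises the probability of visiting $j$ by $z_j(\rho)q_j(X)$, of which at most $b_j(X)$ counts. Hence, for $\rho\in\mathcal X\setminus X$,

$$\Delta g(\rho\mid X)=\sum_{j\in\rho}\min\{z_j(\rho)\,q_j(X),\ b_j(X)\}. \tag{6}$$

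Both $q_j$ and $b_j$ are non-negative and do not increase as $X$ grows. So $g$ satisfies (1), and clearly $g(\emptyset)=0$.

### B. Solving the greedy subproblem

Fix numbers $\zeta_j\le1$ such that $\zeta_j\ge z_j(\rho)$ for every feasible $\rho$. The largest visit probability, used in [1], is one valid choice. Given the current team $X$, assign to each path the reward

$$\nu(\rho)=\sum_{j\in\rho}\min\{\zeta_j\,q_j(X),\ b_j(X)\}.$$

The summands are the node rewards of [1, Section IV-B]. They do not depend on $\rho$, so maximizing $\nu$ over feasible paths is an orienteering problem with edge lengths $-\log\omega(e)$ and budget $-\log p_s$.

Suppose an oracle returns a feasible path $\hat\rho$ whose reward is at least $1/\lambda$ times the maximum, where $\lambda\ge1$. The algorithm starts from the empty team and adds the oracle's path until every threshold is met.

**Lemma 1 (Oracle guarantee, after [1]):** This is a $(p_s/\lambda)$–approximate greedy algorithm for $g$.

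*Proof:* While a threshold is unmet, some feasible path has positive reward. So $\nu(\hat\rho)>0$, and not all $N$ copies of $\hat\rho$ have been used. By (5), $p_s\zeta_j\le z_j(\rho)\le\zeta_j$ whenever $\rho$ is feasible and $j\in\rho$. Comparing (6) with $\nu$ term by term gives, for every $\rho\in\mathcal X$,

$$\Delta g(\hat\rho\mid X)\ge p_s\,\nu(\hat\rho)\ge\frac{p_s}{\lambda}\,\nu(\rho)\ge\frac{p_s}{\lambda}\,\Delta g(\rho\mid X).\qquad\blacksquare$$

### C. Approximation Guarantees

**Theorem 2 (Bi-criteria guarantee for the RSC):** Let $\hat X_K$ be the output of any $\alpha$–approximate greedy algorithm on a feasible RSC instance. For $1\le L\le K$, put

$$\Delta_L=\frac{g(\hat X_1)}{g(\hat X_L)-g(\hat X_{L-1})},\qquad\gamma_L=\frac1\alpha\left(1+\log\frac{\Delta_L}{\alpha}\right).$$

(i) If $X_L^*$ is a smallest team with $g(X_L^*)\ge g(\hat X_L)$, then $|\hat X_L|\le\gamma_L|X_L^*|$.

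(ii) Let $\tilde X_L$ consist of the $L$ selected paths of largest gain, with ties going to earlier paths. Then
$$g(\tilde X_L)\ge\frac LK\,g(\mathcal X),$$
and $|\tilde X_L|\le\gamma_L|Y|$ for every team $Y$ with $g(Y)\ge g(\tilde X_L)$. If the gains are non-increasing, as they are when $\alpha=1$, then $\tilde X_L=\hat X_L$.

(iii) The first $L$ paths always satisfy
$$g(\hat X_L)\ge\frac{\alpha L}{\alpha L+K-L}\,g(\mathcal X).$$

*Proof:* Part (i) is Theorem 1 with $f=g$, unit costs and $Y=X_L^*$.

For (ii), add the paths of $\tilde X_L$ in their order of selection. Path $\hat x_\ell$ joins a subset of $\hat X_{\ell-1}$, so by (1) it contributes at least $d_\ell$. Hence $g(\tilde X_L)$ is at least the sum of the $L$ largest gains. This sum is at least $\frac LK\sum_{\ell=1}^K d_\ell=\frac LKg(\mathcal X)$. It is also at least $g(\hat X_L)$, so $|Y|\ge|X_L^*|$ and (i) gives the size bound. Finally, (4) with $k$ in place of $L$ shows that $d_\ell\ge\alpha d_k$ whenever $\ell\le k$. The gains are therefore non-increasing when $\alpha=1$.

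For (iii), the same inequality gives $g(\hat X_L)\ge\alpha Ld_k$ for each $k>L$. Summing over these $k$ gives $(K-L)\,g(\hat X_L)\ge\alpha L\,(g(\mathcal X)-g(\hat X_L))$, which rearranges to the claim. ∎

Part (i) is exactly the size bound of [1, Theorem 2]. Together with Lemma 1 and $L=K$, it shows that the algorithm of Section IV-B uses

$$K\le\frac{\lambda}{p_s}\left(1+\log\frac{\lambda\Delta_K}{p_s}\right)K^*$$

robots, where $K^*$ is the optimal team size.

Theorem 2 of [1] also asserts that $g(\hat X_L)\ge\frac LKg(\mathcal X)$. We have not proved this for the first $L$ paths because it is false in general, even with an exact orienteering oracle. On the example of Section III-B we have $\zeta_2=\zeta_3=\zeta_4=1$ and $\zeta_1\ge1/2$, and the algorithm runs as follows.

| Step | $\nu(\rho_1)$ | $\nu(\rho_2)$ | $\nu(\rho_3)$ | Path chosen | Gain |
|---|---|---|---|---|---|
| 1 | 1 | 0.9 | 0.95 | $\rho_1$ | 0.6 |
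| 2 | 0.4 | 0.9 | 0.45 | $\rho_2$ | 0.9 |
| 3 | 0.4 | 0 | 0.45 | $\rho_3$ | 0.45 |

Thus $K=3$ and $g(\mathcal X)=1.95$, but $g(\hat X_1)=0.6<0.65=\frac13g(\mathcal X)$.

Moreover, (iii) is the best possible bound in terms of $\alpha$, $L$ and $K$. Take the graph formed by $K$ paths $(v_s,j,v_t)$, $j=1,\dots,K$, with all edge weights $1$. Set $p_v(j)=\alpha/2$ for $j\le L$ and $p_v(j)=1/2$ for $j>L$, with zero at $v_s$ and $v_t$. Selecting the paths in order satisfies (3) and gives equality in (iii). The resulting fraction is below $L/K$ whenever $\alpha<1$ and $L<K$.

## V. Conclusion

The logarithmic guarantee for risk-sensitive coverage follows by comparing each greedy step with the last selected path and with an optimal team, and then integrating. The argument handles approximate choices, partial teams and additive costs at once, and never requires the gains to decrease. The coverage fraction $L/K$ does depend on the order of the gains. An operator who wants this guarantee from $L$ of the $K$ planned routes should keep those of largest gain.
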